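\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left|#1\right|}
\newcommand\R{\mathbb{R}}
\newcommand\one{\mathbf{1}}

\begin{document}

\title{Certifying Parent-Swarm Systems Using Exchange Rates Between Two Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study concerns a parent system driven by a swarm through an abstract state, with one Lyapunov inequality known for the parent and one for the abstract state. Crandall and Wickenheiser proved local stability under constraints when the coupling terms in the sum of these inequalities are dominated. We replace domination by a condition on each pair of Lyapunov values: two exchange rates, which measure how much either function can grow per unit decrease of the other, must have product less than one. Suppose that all errors are required to converge, that both subsystems have dimension at least two, that the inequalities are consistent, and that the Lyapunov functions are radially unbounded and, away from the origin, smooth without critical points. We then find exactly the initial states for which the inequalities guarantee convergence and clearance from the constraints, robustly to a small relaxation. This region is determined by two scalar differential equations and carries a smooth composite Lyapunov function. A sufficient condition is also given for nonsmooth functions and for errors that need only stay bounded. Examples show that the test succeeds where all sum-type and max-type combinations of the two functions fail, and that its analogue for three subsystems is false. The method is applied to velocity-controlled robots balancing a tilting plane.
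\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ swarm} that acts on a larger body is easiest to control when the two can be designed separately. Belta and Kumar showed how a group of robots can be steered through a few collective variables \cite{Belta}, and recent work gives local convergence for spatial moments of any order \cite{Chen}. Crandall and Wickenheiser chose these variables to describe the action of the swarm on a parent system \cite{CW}. One controller then requests an abstract state, and a second controller moves the swarm to supply it.

Each controller comes with its own Lyapunov function, $V_p$ or $V_a$, and a bound on its derivative. The main result of \cite{CW}, Theorems 1 and 2 there, adds the two bounds. If the uncoupled terms dominate the coupled ones, a sublevel set of $V_p+V_a$ is a region of attraction on which the constraints hold. This leaves open whether the loop is stable when domination fails, and how large a region the two bounds really guarantee.

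Small-gain theory answers the first question for bounds of special forms. Its usual Lyapunov functions are $\max\{\rho_p(V_p),\rho_a(V_a)\}$ \cite{JMW} and $\rho_p(V_p)+\rho_a(V_a)$, the latter also being available for general supply rates through Ito's state-dependent scaling \cite{Ito06}. When each bound is a decay term in one subsystem plus a gain term in the other, tight conditions are due to Angeli and Astolfi, who use a planar comparison system \cite{AA}, and to Ito and Jiang, who also allow external inputs \cite{IJ}. Nonseparable Lyapunov functions \cite{Ito19} and region-dependent gains \cite{SAP} have been studied in similar settings. Bounds of this kind take the worst case for each subsystem separately, so they lose the cancellation between coupling terms on which backstepping and passivity rely.

Other results retain more of the coupling. Astolfi and Praly let the terms of the bounds depend on quantities other than the Lyapunov values and impose a small-gain condition on their ratios \cite{AP}; this is the closest antecedent of our exchange rates. Necessary and sufficient conditions covering both small gain and passivity are known for sector-bounded systems \cite{CL}. One can also enlarge the certificate with dynamic weights \cite{PCA} or dynamic supply rates \cite{KCL,RW}. Finally, converse theorems provide Lyapunov functions for robustly stable differential inclusions \cite{TP}, but they take stability as a hypothesis.

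In this study, we answer both questions for arbitrary continuous bounds, under the regularity conditions of Definition \ref{def:regular} and for guarantees that survive a small relaxation of the bounds. Local asymptotic stability is guaranteed exactly when two exchange rates are finite with product less than one at all small nonzero values of $(V_p,V_a)$. The largest guaranteed region under constraints is found by integrating these rates. No argument that uses only the two bounds, and tolerates such a relaxation, can certify another nonzero state. The sufficient part needs no regularity and contains the result of \cite{CW} as the case of a constant weight.

The construction rests on the classical method of integrating factors in the plane. A similar use of planarity shows that simply connected two-dimensional space-times admit time functions \cite{BEE}; see \cite{BS} for general cone fields. We also borrow Conley's device of summing countably many Lyapunov functions \cite{Conley}.

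In section \ref{sec:method}, we define the exchange rates and prove the general theorems. In section \ref{sec:examples}, we compare them with separable constructions, treat the tilting plane of \cite{CW}, and consider three subsystems. The proofs for the examples and the supporting lemmas are in the appendices.

\section{Method}
\label{sec:method}

A parent-swarm system in the sense of \cite{CW} has the form
\begin{equation}
\dot x_p=\hat f_p(x_p,a),\qquad \dot x_s=f_s(x_s,u_s),\qquad a=\phi(x_s,u_s),
\end{equation}
where the dimension of the abstract state $a$ does not depend on the size of the swarm. Once both loops are closed, let $w_p\in\R^{n_p}$ and $w_a\in\R^{n_a}$ be the errors of the parent and abstract systems, and let $w=(w_p,w_a)\in\R^n$. A subvector $z$ of $w$ is required to converge to zero. The other components, such as adaptive estimates, need only stay bounded. We call $z=w$ the \emph{definite case}.

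Inequalities between vectors are componentwise, and $<$ is strict in both components. We write $\one=(1,1)$ and $Q=[0,\infty)^2$. A set $K\subset Q$ is a \emph{lower set} if $0\le u\le v\in K$ implies $u\in K$.

\subsection{Levels of the Closed Loop}

Our knowledge of the closed loop consists of the following data:
\begin{itemize}
\item Locally Lipschitz, positive definite, radially unbounded functions $V_p(w_p)$ and $V_a(w_a)$. We put $V=(V_p,V_a):\R^n\to Q$ and call points $v=(v_p,v_a)$ of $Q$ \emph{levels}.
\item An open set $D\ni0$ of errors for which the constraints are satisfied and the bounds below are valid.
\item A continuous bound $F=(F_p,F_a):\R^n\times H\to\R^2$, where $H$ is a nonempty compact metric space. The parameter $h\in H$ represents anything the abstraction hides. It may be absent.
\end{itemize}

\begin{definition}[Motion]
A motion is a locally Lipschitz curve $w:[0,T)\to\R^n$, $0<T\le\infty$, such that for almost every $t$ with $w(t)\in D$,
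\begin{equation}
\frac{d}{dt}V(w(t))\le F(w(t),h)\quad\text{for some }h\in H.
\label{eq:bound}
\end{equation}
A margin is a continuous positive definite function $\epsilon$ on $\R^n$. An $\epsilon$-motion is a motion for the relaxed bound $F+\epsilon\one$.
\end{definition}

The bounds that can occur at a level form the compact set
\begin{equation}
G(v)=\{F(w,h)\mid V(w)=v,\ h\in H\}\subset\R^2.
\end{equation}
Since $F_p$ and $F_a$ are evaluated at the same point, this set records any cancellation between them. If $G(v)\cap Q=\emptyset$, one Lyapunov function can grow at this level only while the other decreases.

\begin{definition}[Exchange Rates]
If $G(v)\cap Q=\emptyset$, the exchange rates at $v$ are
\begin{equation}
\kappa_p(v)=\max_{\gamma\in G(v),\ \gamma_p\ge0}\frac{\gamma_p}{-\gamma_a},\qquad
\kappa_a(v)=\max_{\gamma\in G(v),\ \gamma_a\ge0}\frac{\gamma_a}{-\gamma_p},
\end{equation}
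where an empty maximum is $0$. A level $v\ne0$ is \emph{dissipative} if
\begin{equation}
V^{-1}(v)\subset D,\qquad G(v)\cap Q=\emptyset,\qquad \kappa_p(v)\kappa_a(v)<1.
\end{equation}
\end{definition}

We call $q>0$ a \emph{weight} for $v$ if $\gamma_p+q\gamma_a<0$ for all $\gamma\in G(v)$. By Lemma \ref{lm:weights}, the last two conditions say exactly that $v$ has a weight. In the definite case, the domination hypothesis of \cite{CW} makes $q=1$ a weight, so it forces each exchange rate separately to be less than one. If $F$ depends only on the level, as in a comparison system, then one of the rates is zero and only the familiar small-gain condition $F\not\ge0$ remains.

\subsection{Constraints and the Certified Region}

We next make precise what it means for the data to guarantee good behavior.

\begin{definition}[Certified State]
In the definite case, a state $w_0$ is certified if there are a margin $\epsilon$ and a compact set $C\subset D$ such that every $\epsilon$-motion starting at $w_0$ stays in $C$ and, if $T=\infty$, tends to $0$.
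\end{definition}

The margin may be as small as we please. Its purpose is to exclude conclusions that any slack in \eqref{eq:bound} would destroy. To find the certified states, we convert each Lyapunov function into the other at the worst available rate.

\begin{definition}[Shadow of a Level]
\label{def:shadow}
Let $v^0>0$ be dissipative. An exchange arc from $v^0$ is a curve of dissipative levels that starts at $v^0$ and solves one of the equations
\begin{align}
dv_p/dv_a&=-\kappa_p(v),\quad v_a\text{ decreasing},\label{eq:arcp}\\
dv_a/dv_p&=-\kappa_a(v),\quad v_p\text{ decreasing}.\label{eq:arca}
\end{align}
The shadow of $v^0$ is the smallest closed lower set containing $v^0$ and all these arcs. The level $v^0$ \emph{passes} if its shadow is bounded and every nonzero level in the shadow is dissipative. We set
\begin{equation}
\mathcal R=\{v\in Q\mid v\le v^0\text{ for some }v^0\text{ that passes}\}.
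\end{equation}
\end{definition}

When the equations have unique solutions, the test is to draw two curves from $v^0$ to the axes and inspect the levels on and beneath them. We prove that it is exact for the following class.

\begin{definition}[Regular Data]
\label{def:regular}
The data are regular if $z=w$ and, for $j=p,a$: $n_j\ge2$; $V_j$ is smooth with nonzero gradient away from the origin; and $F_j(w,h)\ge0$ whenever $w\in D$ and $w_j=0$.
\end{definition}

The last requirement is consistency: the bound must not force $V_j$ to fall below zero. Positive definite quadratic forms and Euclidean norms satisfy the requirement on $V_j$.

\subsection{Stability}

We begin with a sufficient condition, which does not need regular data. The weight may depend on both Lyapunov values in any smooth way.

\begin{theorem}
\label{thm:sufficient}
Let $b>0$, let $\Gamma:[0,b]\to[0,\infty)$ be smooth with $\Gamma(b)=0$, and put
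\[
\Delta=\{v\in Q\mid v_a<b,\ v_p<\Gamma(v_a)\},\qquad S=V^{-1}(\Delta).
\]
Let $q$ be smooth and positive on an open subset of $\R^2$ containing $\overline\Delta\setminus\{0\}$, with $\Gamma'(s)=-q(\Gamma(s),s)$. Suppose that $S\subset D$ and that, for all $w\in S\setminus\{0\}$ and $h\in H$,
\begin{equation}
F_p(w,h)+q(V(w))F_a(w,h)\le0,\quad\text{with strict inequality if }z\ne0.
\label{eq:weighted}
\end{equation}
Then the origin is stable, and every motion starting in $S$ stays in a compact subset of $S$. If $T=\infty$, and either $z=w$ or $z(t)$ is uniformly continuous, then $z(t)\to0$. In the definite case, every state in $S$ is certified.
\end{theorem}

\begin{proof}
Call the solutions of $dv_p/dv_a=-q(v)$ \emph{contours}. Distinct contours do not meet, and the graph of $\Gamma$ is one of them. Starting at $v\in\Delta\setminus\{0\}$, follow the contour with $v_a$ decreasing. Then $v_p$ increases but stays below $\Gamma$. Hence the contour avoids the origin and reaches a point $(\Psi(v),0)$ with $0<\Psi(v)<\Gamma(0)$. The function $\Psi$ is smooth by smooth dependence on initial conditions, and $\partial_p\Psi>0$ by the scalar variational equation. Since $\Psi$ is constant on contours,
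\begin{equation}
\nabla\Psi=\partial_p\Psi\cdot(1,q).
\label{eq:factor}
\end{equation}

Put $\Psi(0)=0$ and let $0<c<\Gamma(0)$. Followed with $v_a$ increasing, the contour from $(c,0)$ stays below $\Gamma$, so it meets the axis $v_p=0$ at a height in $(0,b)$. The closed region under this contour is $\{\Psi\le c\}$. It is a compact subset of $\Delta$ and a neighborhood of $0$ in $Q$. In particular, $\Psi$ is continuous at $0$.

Let $W=\Psi\circ V$. While a motion is in $S\setminus\{0\}$, \eqref{eq:bound} and \eqref{eq:factor} give $\dot W\le-E(w)$ almost everywhere, where
\[
E(w)=-\partial_p\Psi(V(w))\max_{h\in H}\bigl(F_p+q(V(w))F_a\bigr).
\]
This function is continuous and nonnegative on $S\setminus\{0\}$, and positive where $z\ne0$. Thus $W$ is continuous along the motion and cannot increase while it is positive. It follows that the motion stays in the compact set $\{W\le W(w(0))\}\subset S$, and that the origin is stable.

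Let $T=\infty$. If $W\to0$, then $w\to0$. Otherwise the motion stays in a compact subset of $S\setminus\{0\}$. Since $\int_0^\infty E\,dt<\infty$, the set of times at which $\norm z\ge\delta$ then has finite measure for each $\delta>0$. This is impossible if $z=w$, and it implies $z\to0$ if $z$ is uniformly continuous.

Finally, let $z=w$ and $w_0\in S$, and choose $c$ with $W(w_0)<c<\Gamma(0)$. On $\{W\le c\}$ put $\epsilon(0)=0$ and
\[
\epsilon(w)=\min\Bigl\{\norm w,\ \frac{-\max_h(F_p+qF_a)}{2(1+q)}\Bigr\}\quad(w\ne0),
\]
and extend this function to a margin. The part already proved applies to $F+\epsilon\one$, with the contour from $(c,0)$ in place of $\Gamma$. Hence $w_0$ is certified with $C=\{W\le c\}$.
\end{proof}

\begin{remark}
Take $q\equiv1$ and $\Gamma(s)=b-s$. Then $S=\{V_p+V_a<b\}$, and \eqref{eq:weighted} follows from the hypotheses of \cite[Theorem 1]{CW}, with domination read as holding for every $z\ne0$. Including the constraints in $D$ gives the open sublevel sets in \cite[Theorem 2]{CW}. Uniform continuity of $z$ is automatic when the closed-loop vector field is bounded on compact sets, uniformly in time.
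\end{remark}

Our main result says that, for regular data, this construction reaches every state that can be certified at all, and it identifies those states.

\begin{theorem}
\label{thm:exact}
Let the data be regular. A state $w_0\ne0$ is certified if and only if $V(w_0)\in\mathcal R$. The set $\mathcal R$ is the union of all sets $\Delta$ to which Theorem \ref{thm:sufficient} applies.

If $\mathcal R\ne\emptyset$, there is a smooth positive definite function $\Psi^*:Q\to[0,1]$ such that $\mathcal R=\{\Psi^*<1\}$, the sets $\{\Psi^*\le c\}$ with $c<1$ are compact, and
\begin{equation}
\nabla\Psi^*(v)>0,\qquad\nabla\Psi^*(v)\cdot\gamma<0\qquad\text{for all }v\in\mathcal R\setminus\{0\},\ \gamma\in G(v).
\label{eq:strict}
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal R'$ be the union of the sets $\Delta$. Each of them is a lower set, so Lemma \ref{lm:contour} gives $\mathcal R\subset\mathcal R'$. By Theorem \ref{thm:sufficient}, every state with level in $\mathcal R'$ is certified. By Lemma \ref{lm:converse}, every nonzero certified state has its level in $\mathcal R$. Since $V$ maps onto $Q$, the first two assertions follow.

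For each $v\in\mathcal R\setminus\{0\}$, choose $\Delta\ni v$ and the function $\Psi$ constructed above. Let $\rho:\R\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $\Gamma(0)$, with $\rho'(\Psi(v))>0$. Define $\Theta=\rho\circ\Psi$ on $\Delta$ and $\Theta=1$ on $Q\setminus\Delta$. Then $\Theta$ is smooth, and its derivatives have compact support. Wherever $\nabla\Theta\ne0$, we have $0<\Theta<1$, and $\Theta$ satisfies both inequalities in \eqref{eq:strict} by \eqref{eq:weighted} and \eqref{eq:factor}.

Countably many of the open sets $\{\nabla\Theta\ne0\}$ cover $\mathcal R\setminus\{0\}$. Let $\Theta_k$ and $\Delta_k$ be the corresponding functions and sets. Put $\Psi^*=\sum_kc_k\Theta_k$, where the $c_k>0$ sum to one and decrease fast enough for all derivatives to converge uniformly. Then \eqref{eq:strict} holds, $\Psi^*(0)=0$, $0<\Psi^*<1$ on $\mathcal R\setminus\{0\}$, and $\Psi^*=1$ outside $\mathcal R$. If $c_1+\dots+c_m>c$, the closed set $\{\Psi^*\le c\}$ lies in $\Delta_1\cup\dots\cup\Delta_m$, so it is compact.
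\end{proof}

The local and global forms of the criterion are as follows.

\begin{corollary}
\label{cor:local}
(i) In the definite case, if all sufficiently small nonzero levels are dissipative, then the origin is asymptotically stable and a neighborhood of it is certified. For regular data, no nonzero state is certified unless this condition holds.

(ii) For regular data, every state is certified if and only if every nonzero level is dissipative and every exchange arc is bounded.
\end{corollary}

\begin{proof}
(i) Suppose that $[0,\delta]^2\setminus\{0\}$ consists of dissipative levels. Lemma \ref{lm:weights}(a) and a partition of unity give a smooth positive $q$ near this set that is a weight at each of its levels. The contour from $(0,\delta/2)$, followed downward, contains a point $(c',s')$ with $0<c'<\delta$ and $s'>0$. Let $0<c<c'$. The contour from $(c,0)$, followed upward, has $v_p\le c$ and cannot cross the first contour. It therefore meets the axis $v_p=0$ below height $\delta/2$ and serves as $\Gamma$ in Theorem \ref{thm:sufficient}. Conversely, if a nonzero state is certified, some level passes, and its shadow is a neighborhood of $0$ in $Q$.

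(ii) If every state is certified, every level $v^0>0$ passes by Lemma \ref{lm:converse}, which gives both conditions. Conversely, each of \eqref{eq:arcp} and \eqref{eq:arca} is a scalar equation with continuous right side, so it has a greatest solution from $v^0$ \cite[Ch.~III]{Hartman}. Being bounded, this solution reaches the axis, and it bounds all other solutions. Hence every $v^0>0$ passes and $\mathcal R=Q$.
\end{proof}

\begin{remark}
Failure at a level that is not dissipative also occurs among ordinary differential equations. Lemma \ref{lm:loop} modifies a given smooth autonomous closed loop, within any margin, so that it has a periodic orbit near that level.
\end{remark}

For a simple illustration, let $n_p,n_a\ge2$, $V_j=\norm{w_j}$, $F=(-v_p+2v_a,-v_a)$ and $D=\{\norm{w_p}<1\}$. Domination fails in every neighborhood of the origin. Here $\kappa_a=0$, and $\kappa_p=\max\{2-v_p/v_a,0\}$ for $v_a>0$. Integrating \eqref{eq:arcp} shows that $\mathcal R$ is given by $v_p<1$ for $v_a\le1/2$, and by $v_p<2v_a(1-\ln 2v_a)$ for $v_a>1/2$.

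\section{Example Cases}
\label{sec:examples}

\subsection{A Scheduled Coupling Gain}

In a backstepping design, the swarm controller includes a term meant to cancel the coupling in $\dot V_p$. Suppose that the gain of this term is scheduled on both errors:
\begin{equation}
\dot w_p=-w_p+100w_a,\qquad \dot w_a=-w_a-100\,r(V(w))\,w_p,\qquad r(v)=\frac{v_p+4v_a}{v_p+v_a}.
\label{eq:scheduled}
\end{equation}
Here $w_p,w_a\in\R^2$ and $V_j=\norm{w_j}^2/2$. The vector field, set to zero at the origin, is Lipschitz. We take $D=\R^4$ and let $F$ be the exact derivative of $V$.

\begin{theorem}
\label{thm:scheduled}
Every state of \eqref{eq:scheduled} is certified. However, in no neighborhood of the origin is there
\begin{enumerate}
\item a function $\rho_p(V_p)+\rho_a(V_a)$, with $\rho_j$ nondecreasing and $C^1$, whose derivative is negative definite;
\item a function $\max\{\rho_p(V_p),\rho_a(V_a)\}$, with $\rho_j$ of class $\mathcal K$, that is nonincreasing along solutions; or
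\item a comparison inequality $\dot V\le\Lambda(V)$ that excludes nonzero constant values of $V$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{apx:scheduled}.
\end{proof}

\subsection{The Tilting Plane}

The example of \cite{CW} has $N\ge2$ robots of masses $m_i$ at positions $p_i$ on a plane with tilt $\theta$ and inertia $J>0$. We consider velocity-controlled robots, $\dot p_i=u_i$. The abstract state $a=(\tau_s,J_s)$ and the parent dynamics are
\begin{equation}
\tau_s=g\sum_im_ip_i,\qquad J_s=\sum_im_ip_i^2,\qquad
(J+J_s)\ddot\theta+\dot J_s\dot\theta+\tau_s\cos\theta+f_f(\dot\theta)=0.
\label{eq:plane}
\end{equation}
The friction is smooth, with $\dot\theta f_f(\dot\theta)\ge0$. The constraints are $\abs\theta<\theta_{max}<\pi/2$ and $\abs{p_i}<\ell$.

\subsubsection{Constraint Analysis}
Let $M=\sum_im_i$. The design in \cite{CW} works with absolutely constrained abstract states, that is, those for which every corresponding configuration satisfies the constraints. These become scarce in a large swarm. For equal masses and $\tau_s=0$, placing one robot at $p$ and the others at $-p/(N-1)$ shows that such a state must have $J_s\le M\ell^2/(N-1)$. We instead allow
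\begin{equation}
A_C=\Bigl\{a\ \Big|\ \frac{\tau_s^2}{g^2M}<J_s<\bar J\Bigr\},\qquad \bar J=\bigl(M-\max_im_i\bigr)\ell^2.
\end{equation}
For comparison, every configuration on the plane satisfies $\tau_s^2/(g^2M)\le J_s\le M\ell^2$.

\subsubsection{Parent and Swarm Controllers}
Let $k,k_1,k_2>0$ and $0<J_0<\bar J$. The parent requests $a_d=(k_1\theta+k_2\dot\theta,\ J_0)$, and the abstract error is $e=(e_\tau,e_J)=a_d-a$. For the swarm, we combine the affine group motions of \cite{Belta} with a change of variables of the kind used in prescribed performance control \cite{BR}. With $\xi_i=\operatorname{artanh}(p_i/\ell)$ and $\nu_i=m_i(\ell^2-p_i^2)/\ell$, set
\begin{equation}
u_i=\frac{\ell^2-p_i^2}{\ell}\begin{bmatrix}1&\xi_i\end{bmatrix}\Phi^{-1}(\dot a_d+ke),\qquad
\Phi=\sum_j\nu_j\begin{bmatrix}g\\2p_j\end{bmatrix}\begin{bmatrix}1&\xi_j\end{bmatrix}.
\label{eq:law}
\end{equation}
The acceleration in $\dot a_d$ is computed from \eqref{eq:plane} with $\dot J_s=ke_J$. The four entries of $\Phi$ form the auxiliary abstract state, whatever the size of the swarm.

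Let $\omega=\sqrt{J+J_s}\,\dot\theta$, $w_p=(\theta,\omega)$ and $w_a=e$. Let $P(\theta)=\int_0^\theta s\cos s\,ds$ for $\abs\theta\le\theta_{max}$, continued affinely on both sides with the end slopes. We use
\begin{gather}
V_p=\tfrac12\omega^2+k_1P(\theta),\qquad V_a=\sqrt{e_J^2+(\ell e_\tau/g)^2},\\
\Psi(v)=v_p\exp(v_a/J)+\mu\int_0^{v_a}s\exp(s/J)\,ds,\qquad \mu=\frac{g^2}{kk_2\ell^2}.
\label{eq:planePsi}
\end{gather}
With $c_1=(2k_1/\cos\theta_{max}+2k_2^2/J)^{1/2}$, let $c^*>0$ be the minimum of $\Psi$ over the levels that violate at least one of
\begin{equation}
v_p<k_1P(\theta_{max}),\qquad v_a<\bar J-J_0,\qquad \bigl(c_1\sqrt{v_p}+gv_a/\ell\bigr)^2<g^2M(J_0-v_a).
\label{eq:allowed}
\end{equation}
This number depends on the swarm only through $M$ and $\max_im_i$.

\begin{theorem}
\label{thm:plane}
Suppose that the robots start at distinct positions in $(-\ell,\ell)$ and that $\Psi(V(w(0)))<c^*$. Then the solution of \eqref{eq:plane} and \eqref{eq:law} exists for all $t\ge0$, the constraints on the plane and on every robot hold, $\Phi^{-1}$ stays bounded, and $\theta$, $\dot\theta$ and $e$ tend to zero.
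\end{theorem}
\begin{proof}
See Appendix \ref{apx:plane}.
\end{proof}

\subsection{Three Subsystems}

Architectures with more layers are suggested in \cite{CW}. For general couplings among three subsystems, a test that looks at one level at a time is no longer enough.

\begin{theorem}
\label{thm:three}
There is a polynomial system with three planar subsystems and $V_j=\norm{w_j}^2$ for which the origin is an equilibrium that is not attractive, although at every nonzero level some combination of $\dot V_1,\dot V_2,\dot V_3$ with positive coefficients is negative on the whole level.
\end{theorem}
\begin{proof}
See Appendix \ref{apx:three}.
\end{proof}

\section{Conclusion}

For regular data, we have determined which initial states a pair of Lyapunov inequalities certifies under constraints. The local condition is a product of two exchange rates, the region follows from two scalar equations, and one smooth function of $(V_p,V_a)$ serves on the whole region. The swarm enters only through the two inequalities and the constraint set.

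The region is maximal relative to these data; a particular closed loop, about which more is known, may have a larger region of attraction. When some errors are only required to stay bounded, we have proved sufficiency but no converse. That converse and an explicit test for three or more subsystems are left open.

\appendices

\section{Proof of Theorem \ref{thm:scheduled}}
\label{apx:scheduled}
\begin{proof}
We have
\[
F_p=-2v_p+100\,w_p^Tw_a,\qquad F_a=-2v_a-100\,r\,w_p^Tw_a,
\]
and the data are regular. The number $1/r(v)\in[1/4,1]$ is a weight for every $v\ne0$. By Lemma \ref{lm:weights}, all these levels are dissipative, with $\kappa_p<1$ and $\kappa_a<4$. All exchange arcs are therefore bounded, and Corollary \ref{cor:local}(ii) applies.

On a level, $w_p^Tw_a$ takes every value between $\pm2\sqrt{v_pv_a}$. In case 1, put $\lambda_j=\rho_j'(v_j)\ge0$. Negativity of the derivative requires
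\[
100\abs{\lambda_p-r\lambda_a}\sqrt{v_pv_a}<\lambda_pv_p+\lambda_av_a.
\]
At the four levels in $\{s,4s\}^2$, with $s>0$ small, we have $v_j\le2\sqrt{v_pv_a}$, and so $50\abs{\lambda_p-r\lambda_a}<\lambda_p+\lambda_a$. Hence $\lambda_a>0$, and $\lambda=\lambda_p/\lambda_a$ satisfies
\[
(50r-1)/51<\lambda<(50r+1)/49.
\]
Now $r(s,s)=r(4s,4s)=5/2$, $r(s,4s)=17/5$ and $r(4s,s)=8/5$. Because $\lambda$ is a function of $v_p$ divided by a function of $v_a$, we obtain the contradiction
\[
5.9<\Bigl(\frac{124}{51}\Bigr)^2<\lambda(s,s)\lambda(4s,4s)=\lambda(s,4s)\lambda(4s,s)<\frac{171}{49}\cdot\frac{81}{49}<5.8.
\]

In case 2, small sublevel sets have the form $\{V\le v\}$ with $v>0$. Their invariance requires $F\le0$ on $V^{-1}(v)$, that is, $100\sqrt{v_pv_a}\le v_p$ and $100r\sqrt{v_pv_a}\le v_a$. Multiplying gives $10^4r\le1$, which is false.

In case 3, each of $F_p$ and $F_a$ takes positive values on the level $(s,s)$. Thus $\Lambda(s,s)>0$, and the constant $(s,s)$ satisfies the comparison inequality.
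\end{proof}

\section{Proof of Theorem \ref{thm:plane}}
\label{apx:plane}
\begin{proof}
For distinct positions in $(-\ell,\ell)$,
\[
\det\Phi=2g\sum_{i<j}\nu_i\nu_j(p_i-p_j)(\xi_i-\xi_j)>0.
\]
The closed loop is therefore smooth on this open set of configurations. Consider its maximal solution there. Equation \eqref{eq:law} gives $\dot a=\dot a_d+ke$, so $\dot e=-ke$ and $\dot V_a=-kV_a=:F_a$.

Let $D$ be the set of errors whose levels satisfy \eqref{eq:allowed}. On $D$ we have $\abs\theta<\theta_{max}$, and hence $2V_p\ge\omega^2+k_1\theta^2\cos\theta_{max}$. The Cauchy--Schwarz inequality gives $|k_1\theta+k_2\dot\theta|\le c_1\sqrt{V_p}$. Together with $\abs{e_\tau}\le gV_a/\ell$ and $\abs{e_J}\le V_a$, this shows that $a\in A_C$ on $D$.

Using \eqref{eq:plane} and Young's inequality, we find on $D$ that
\begin{align*}
\dot V_p&=-\tfrac12ke_J\dot\theta^2-k_2\dot\theta^2\cos\theta+e_\tau\dot\theta\cos\theta-\dot\theta f_f(\dot\theta)\\
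&\le-c_0\omega^2+\frac kJV_pV_a+\frac{k\mu}2V_a^2=:F_p,\qquad c_0=\frac{k_2\cos\theta_{max}}{2(J+\bar J)}.
\end{align*}
The function $q=v_p/J+\mu v_a$ is positive on $Q\setminus\{0\}$ and gives
\[
F_p+qF_a=-c_0\omega^2-\tfrac12k\mu V_a^2.
\]
Its contours are the level curves of \eqref{eq:planePsi}, which meet both axes. Theorem \ref{thm:sufficient} thus applies with $z=(\omega,e)$ and $\Delta=\{\Psi<c^*\}$. It keeps $w$ in a compact subset of $D$, and hence $a$ in a compact subset of $A_C$.

We next bound the swarm state. By \eqref{eq:law}, all the $\xi_i$ solve the same scalar affine differential equation. Therefore $\xi_i(t)=\alpha(t)+\beta(t)\xi_i(0)$ with $\beta(t)>0$. Suppose that $\beta\to\infty$ along a sequence of times. Since the $\xi_i(0)$ are distinct, along a subsequence all but at most one of the $\abs{\xi_i}$ tend to infinity, and then $\liminf J_s\ge\bar J$. Suppose instead that $\beta$ is bounded along a sequence, and that $\beta\to0$ or $\abs\alpha\to\infty$. Then all differences $p_i-p_j$ tend to zero, and so does $J_s-\tau_s^2/(g^2M)$. Both cases are excluded because $a$ stays in a compact subset of $A_C$.

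It follows that $(\alpha,\ln\beta)$ is bounded, so the full state stays in a compact subset of the domain of the closed loop. The solution is therefore global, and $\Phi^{-1}$, $\dot z$ and $\dddot\theta$ are bounded. Theorem \ref{thm:sufficient} gives $\dot\theta\to0$ and $e\to0$. Barbalat's lemma \cite{Khalil} gives $\ddot\theta\to0$. Then \eqref{eq:plane} gives $\tau_s\to0$, and so $k_1\theta=\tau_s+e_\tau-k_2\dot\theta\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:three}}
\label{apx:three}
\begin{proof}
We add damping to the classical rock-paper-scissors system \cite{HS}. With indices modulo $3$, let $v_j=\norm{w_j}^2$, $\sigma=v_1+v_2+v_3$, $\psi=v_1v_2v_3-\sigma^3/32$, and
\[
\dot w_j=\tfrac12\bigl(v_{j+1}-v_{j-1}-\psi^2\bigr)w_j.
\]
Then $\dot v_j=v_j(v_{j+1}-v_{j-1}-\psi^2)$ depends only on the level, and
\[
\dot\sigma=-\psi^2\sigma,\qquad\dot\psi=-3\psi^3.
\]
The cone $\psi=0$ is invariant, and $\sigma$ is constant on it. Since $1/32<1/27$, it contains nonzero levels arbitrarily close to $0$. Hence the origin is not attractive.

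At a level off the cone, $\dot\sigma<0$, so some $\dot v_j$ is negative. At a nonzero level on the cone, the $v_j$ are positive and not all equal. Then $\dot v\ne0$ and $\dot\sigma=0$, so again some $\dot v_j$ is negative. In either case it suffices to give that component a large enough coefficient.
\end{proof}

\section{Supporting Lemmas}

\begin{lemma}
\label{lm:weights}
(a) A number $q>0$ is a weight for $v$ if and only if $G(v)\cap Q=\emptyset$, $\kappa_p(v)<q$ and $q\kappa_a(v)<1$. The set of such pairs $(v,q)$ is open in $Q\times(0,\infty)$ and convex in $q$.

(b) For regular data, there are a compact connected manifold $L$ and a continuous map $\chi:L\times Q\to\R^n$, smooth where $v>0$, with $\chi(L,v)=V^{-1}(v)$ for all $v$. The dissipative levels form an open subset of $Q$, on which $\kappa_p$ and $\kappa_a$ are continuous.
\end{lemma}
\begin{proof}
(a) The inequality $\gamma_p+q\gamma_a<0$ fails for $\gamma\ge0$ and holds for $\gamma<0$. For $\gamma_p\ge0>\gamma_a$ it reads $\gamma_p/(-\gamma_a)<q$, and for $\gamma_a\ge0>\gamma_p$ it reads $q\gamma_a/(-\gamma_p)<1$. The maxima defining the rates are attained because $G(v)$ is compact. Openness follows from the continuity of $F$, the compactness of $H$, and the properness of $V$.

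(b) Let $L_j=V_j^{-1}(1)$. The flow of $\nabla V_j/\norm{\nabla V_j}^2$ gives a diffeomorphism from $L_j\times(0,\infty)$ to $\R^{n_j}\setminus\{0\}$ under which $V_j$ is the second coordinate. Since $n_j\ge2$, $L_j$ is connected. Because $V_j$ is positive definite and proper, the map extends continuously by sending $L_j\times\{0\}$ to $0$. Let $L=L_p\times L_a$, and let $\chi$ be the product of the two maps.

It follows that $V^{-1}(v)$ and $G(v)$ depend continuously on $v$ in the Hausdorff metric. The function equal to $\gamma_p/(-\gamma_a)$ for $\gamma_p\ge0$ and to $0$ otherwise is continuous on $\R^2\setminus Q$, and $\kappa_p$ is its maximum over $G(v)$. The same applies to $\kappa_a$, and the assertions follow.
\end{proof}

\begin{lemma}
\label{lm:contour}
If the data are regular and $v^0$ passes, then there are $\Gamma$ and $q$ satisfying the hypotheses of Theorem \ref{thm:sufficient} with $v^0\in\Delta$.
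\end{lemma}
\begin{proof}
The shadow $\Sigma$ of $v^0$ is compact and is a neighborhood of $0$ in $Q$. By Lemma \ref{lm:weights}(b), there is $\rho>0$ such that all nonzero levels in
\[
U=\{v\in Q\mid\operatorname{dist}(v,\Sigma)\le\rho\}
\]
are dissipative. Like $\Sigma$, the set $U$ is a lower set. On the compact set $U'=U\setminus\{v\mid v<v^0\}$, the rates are continuous, and $(\kappa_p+\eta)(\kappa_a+\eta)<1$ for all small $\eta>0$.

Using Peano's theorem, solve \eqref{eq:arcp} and \eqref{eq:arca} from $v^0$ with each $\kappa_j$ replaced by $\kappa_j+\eta$. Each solution can be continued in $U'$ until it reaches an axis or is at distance $\rho$ from $\Sigma$. Suppose that the second event occurs for a sequence $\eta\to0$. The slopes are uniformly bounded, so by the Arzel\`a--Ascoli theorem a subsequence converges to an exchange arc from $v^0$ that ends at distance $\rho$ from $\Sigma$. This contradicts the definition of $\Sigma$. We may therefore fix $\eta$ so that both solutions reach the axes while staying at distance less than $\rho$ from $\Sigma$.

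Together they form the graph $v_p=\Gamma_0(v_a)$ of a decreasing, piecewise $C^1$ function. Its slope $-\Gamma_0'$ equals $\kappa_p+\eta$ for $v_a<v_a^0$ and $1/(\kappa_a+\eta)$ for $v_a>v_a^0$. By Lemma \ref{lm:weights}(a), these numbers are weights at the corresponding levels. At the corner $v^0$, so is every number between the two one-sided values.

Extend $\Gamma_0$ affinely with its end slopes, mollify it at scale $\delta$, and add $\sqrt\delta$. Call the result $\Gamma$, and let $b$ be its zero. For small $\delta$, we have $\Gamma>\Gamma_0$, so $v^0\in\Delta$, and also $\overline\Delta\subset U$, so $V^{-1}(\Delta)\subset D$. Each value $-\Gamma'(s)$ is an average of nearby values of $-\Gamma_0'$. By compactness of the graph and the openness and convexity in Lemma \ref{lm:weights}(a), $-\Gamma'(s)$ is a weight for $(\Gamma(s),s)$ for all $s\in[0,b]$ once $\delta$ is small.

It remains to define $q$. Cover $\overline\Delta\setminus\{0\}$ by small discs that avoid the origin. On a disc centered on the graph of $\Gamma$, use the weight $-\Gamma'(v_a)$. Choose every other disc to miss the graph, and use a constant weight on it. A smooth partition of unity combines these into a function $q$ that is a weight at every level of $\overline\Delta\setminus\{0\}$ and equals $-\Gamma'$ on the graph.
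\end{proof}

For the converse, fix regular data and a margin $\epsilon$, and write states as $\chi(\vartheta,u)$ with $\vartheta\in L$. We build $\epsilon$-motions from two kinds of smooth pieces. Both have positive levels and satisfy the relaxed bound strictly.

\emph{Drops.} Let $0<u'<u$ and $\vartheta,\vartheta'\in L$. Follow a smooth path from $\vartheta$ to $\vartheta'$ while the level moves at constant velocity from $u$ to $u'$. The function $F$ is bounded on this path, and if the path is traversed in time $\tau$, then $\dot V=(u'-u)/\tau$. For small $\tau$, this is an $\epsilon$-motion from $\chi(\vartheta,u)$ to $\chi(\vartheta',u')$.

\emph{Holds.} Let $v\ne0$ with $V^{-1}(v)\subset D$, let $\gamma=F(\chi(\vartheta,v),h)$, and let $0<\eta<\min_{V^{-1}(v)}\epsilon$. By continuity, there are $t_0>0$ and an open neighborhood of $v$ such that, for every $u>0$ in that neighborhood,
\begin{equation}
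t\mapsto\chi\bigl(\vartheta,\ u+t(\gamma+\eta\one)\bigr),\qquad0\le t\le t_0,
\label{eq:hold}
\end{equation}
is an $\epsilon$-motion. Its levels remain positive even when $v_j=0$, because then $\gamma_j\ge0$ by consistency.

\begin{lemma}
\label{lm:loop}
Let the data be regular, let $\epsilon$ be a margin, and let $v\ne0$ be a level with $V^{-1}(v)\subset D$ that is not dissipative. Then every level $u>0$ sufficiently close to $v$ is visited by a periodic $\epsilon$-motion whose levels stay as close to $u$ as desired.

Suppose also that $F$ does not depend on $h$, and that all solutions of some smooth system $\dot w=f(w)$ are motions. Then there is a smooth autonomous system, equal to $f$ near the origin, whose solutions are all $\epsilon$-motions and which has a periodic orbit as close to $V^{-1}(v)$ as desired.
\end{lemma}
\begin{proof}
There are $\gamma,\gamma'\in G(v)$ and $\alpha\in[0,1]$ with $\alpha\gamma+(1-\alpha)\gamma'\ge0$. This is clear if $G(v)$ meets $Q$. Otherwise $\kappa_p\kappa_a\ge1$, the set $G(v)$ contains positive multiples of $(\kappa_p,-1)$ and $(-1,\kappa_a)$, and
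\[
(\kappa_p,-1)+\kappa_p(-1,\kappa_a)=(0,\kappa_p\kappa_a-1)\ge0.
\]
Fix $u>0$ in the neighborhoods for both holds, and let $t>0$ be small. Starting at level $u$, hold $\gamma$ for time $\alpha t$. Drop by $\frac12\eta t\one$ while moving to the point of $L$ that belongs to $\gamma'$, and hold $\gamma'$ for time $(1-\alpha)t$. The level is now at least $u+\frac12\eta t\one$, so another drop returns to the starting state. Repeating this loop proves the first assertion.

Where $V>0$, the pairs $(w,\dot w)$ with $DV(w)\dot w<F(w)+\epsilon(w)\one$ form an open set that is convex in $\dot w$. The loop can therefore be mollified without losing this inequality. Since $n\ge4$, embeddings of the circle in $\R^n$ are dense in the $C^1$ topology \cite[Ch.~2]{Hirsch}, so we may also take the loop to be embedded. Extend its velocity to a smooth vector field $X$ on a small neighborhood, contained in $D\cap\{V>0\}$, on which the inequality persists. Let $0\le\zeta\le1$ be a smooth cutoff with compact support there and equal to one on the loop. Then $\zeta X+(1-\zeta)f$ is the required system.
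\end{proof}

\begin{lemma}
\label{lm:converse}
Let the data be regular, let $w_0\ne0$ be certified, and put $v^0=V(w_0)$. Then $v^0\in\mathcal R$. If $v^0>0$, then $v^0$ itself passes.
\end{lemma}
\begin{proof}
Let $\epsilon$ and $C$ certify $w_0$. Let $\mathcal A$ be the set of levels $u$ such that $0<u<V(w)$ for some state $w$ reached from $w_0$ by an $\epsilon$-motion, and let $K$ be its closure. Using a drop, we can reach every state whose level is in $\mathcal A$. Hence $V^{-1}(\mathcal A)\subset C$, and $V^{-1}(K)\subset C$ by continuity of $\chi$. Thus $K$ is a compact lower set. Every nonzero level in $K$ is dissipative, since otherwise Lemma \ref{lm:loop} would give an $\epsilon$-motion from $w_0$ that is eventually periodic and does not tend to zero.

We have $v^0\in K$. This is immediate if $v^0>0$. If $v_p^0=0$, move $w_p$ away from zero along a line at a small constant speed, while decreasing $V_a$ at a large constant rate. Since $F_p(w_0,h)\ge0$, $\epsilon(w_0)>0$ and $V_p$ is locally Lipschitz, this is an $\epsilon$-motion for a short time. It reaches positive levels arbitrarily close to $v^0$. The case $v_a^0=0$ is symmetric.

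Next, let $v\in K$ with $v_a>0$, and suppose that some $\gamma\in G(v)$ has $\gamma_p\ge0$. Choose such a $\gamma$ attaining $\kappa_p(v)$, and take $\eta<-\gamma_a$ in \eqref{eq:hold}. Holds that start at levels $u\in\mathcal A$ near $v$ have their levels in $K$. Letting $u\to v$ gives $v+t(\gamma+\eta\one)\in K$ for $0\le t\le t_0$. After rescaling $t$, we conclude that
\begin{equation}
(v_p+\lambda t,\ v_a-t)\in K\ \text{ for all small }t\ge0,\qquad
\lambda=\frac{\gamma_p+\eta}{-\gamma_a-\eta}>\kappa_p(v).
\label{eq:cone}
\end{equation}

We claim that a solution of \eqref{eq:arcp} that meets $K$ stays in $K$ afterwards. Otherwise, let $v$ be its last point in $K$ before some point outside $K$. Then $v_a>0$. If \eqref{eq:cone} applies at $v$, the points of the solution just after $v$ lie under the segment in \eqref{eq:cone}, and so belong to $K$. If it does not apply, then $\gamma_p<0$ throughout $G(v)$, so $\kappa_p=0$ near $v$. The solution then keeps $v_p$ constant for a while and again stays in the lower set $K$. Both cases contradict the choice of $v$. By symmetry, the claim also holds for \eqref{eq:arca}. If $v^0>0$, its shadow is therefore contained in $K$, and $v^0$ passes.

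Finally, let $v^0=(0,s)$; the other axis is symmetric. By consistency, \eqref{eq:cone} applies at $v^0$. Choose $\lambda'$ with $\kappa_p(v^0)<\lambda'<\lambda$. Take $t\in(0,s)$ so small that $(\lambda t,s-t)\in K$ and the box
\[
B=[0,\lambda t]\times[s-t,s+t]
\]
consists of dissipative levels with $\kappa_p<\lambda'$. Then $B\cup K$ is a compact lower set whose nonzero levels are dissipative. Let $v^1=(\delta,s)$, where $0<\delta<(\lambda-\lambda')t$ and $\delta\max_B\kappa_a<t$. Solutions of \eqref{eq:arca} from $v^1$ stay in $B$. Solutions of \eqref{eq:arcp} from $v^1$ stay in $B$ until $v_a=s-t$. At that point $v_p\le\delta+\lambda't<\lambda t$, so they are in $K$ and remain there. Hence $v^1$ passes, and $v^0\le v^1$ gives $v^0\in\mathcal R$.
\end{proof}

\end{document}
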